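\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\usepackage{indentfirst}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Pl}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{Nonuniqueness of vanishing noise limits in a class of nonzero-sum differential games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player differential games in which every player steers her own state, and the running payoffs are additive in the controls and strongly concave in the player's own control. Independent Brownian noises make the Nash equilibrium unique. We show that, near regular points (where, roughly, the players affect each other's payoffs to first order), vanishing noise does not select a payoff. Consider any $C^1$ function with regular gradients that satisfies the terminal condition and solves the deterministic Nash system up to a fixed small error. If the game is smooth and a determinant condition on the terminal payoffs holds, then, in a backward cone, this function is the limit of the equilibrium payoffs for suitable position-dependent noise intensities $\eps(1+o(1))$. The drift and the payoffs are not perturbed. If the state-dependent part of the running payoffs is generic in a H\"older space with small exponent, then every such function is a subsequential limit for the constant intensity $\eps$.
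\end{abstract}

\section{Introduction}
Differential games are divided into zero-sum and nonzero-sum ones. For the first class the effect of a small noise is well understood. The value is the limit of the values of stochastic games \cite{Fleming}, and these games can be used to build nearly optimal strategies \cite{KK}. Averboukh \cite{Av16} showed that the form of the noise is irrelevant. Any noise of L\'evy--Khintchine type that keeps the drift and has variance at most $\eps$ per unit time changes the upper and lower values by $O(\sqrt{\eps})$. Our purpose is to find out whether such a principle holds in the second class.

There it would be especially useful. A deterministic nonzero-sum game usually has many equilibria, while a nondegenerate noise leads to a well-posed parabolic system \cite{Friedman}, \cite{HLP}. So one may hope that vanishing noise singles out an equilibrium. Bressan and Shen \cite{BS} (see also \cite{Bressan}) proved that the deterministic Hamilton--Jacobi system is in general ill-posed, and named the addition of noise as a possible remedy. Cardaliaguet \cite{Card} found instabilities of the feedback equilibrium payoff in a game on the line. For two players, Averboukh \cite{Av19} turned solutions of stochastic games into approximate correlated equilibria of the deterministic game. He also proved that the limiting payoffs lie in the convex hull of the Nash payoffs. In some mean field games a vanishing common noise does select an equilibrium \cite{CD}, \cite{DF}. Ill-posedness does not by itself decide the question: it produces oscillations of the gradients, and the payoffs could converge in spite of them.

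We obtain a negative answer for games in which each player steers her own state. The $j$-th state is perturbed by an independent isotropic Brownian motion of intensity $\eps(1+\theta_j(t,x))$, and the noisy game has exactly one Nash equilibrium. We work near regular points (Definition~\ref{def_reg}), and all convergence statements refer to a backward cone. The first result concerns a fixed smooth game whose terminal payoffs satisfy a determinant condition. The limits obtained with $\|\theta\|_\infty\to0$ include all functions with the prescribed terminal value that solve the deterministic system up to a fixed error $\delta>0$. In particular, they fill a $C^1$ neighborhood of each regular classical solution, within the functions having this terminal value. The second result concerns the usual vanishing viscosity, $\theta=0$. For generic H\"older running payoffs the same functions are subsequential limits. Hence the limit does not exist, even for arbitrarily short horizons. We do not describe the set of all limits, and we do not know whether the second result holds for smooth running payoffs.

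The proof has two parts. First we construct approximate solutions of the deterministic system by an iteration in the manner of Nash \cite{Nash}, with mollification as in \cite{CDS}. Then we force the exact solution of the parabolic system to follow such a function. The ill-posedness provides waves of length $\eps$ whose growth is balanced by the viscosity. After these waves are added, a tiny change of the intensities acts on all payoffs and suppresses the instability. Gaining control along an auxiliary trajectory is the idea of Coron's return method \cite{Coron}. The feedback that we use is a variant of the aiming at a guide due to Krasovskii and Subbotin \cite{KSub}; here it is applied by the noise, in the space of payoffs. Lack of selection by viscosity is also known for transport by rough vector fields \cite{CCS} and for weak solutions of the Navier--Stokes equations \cite{BV}.

Section~\ref{s_def} introduces the games and the assumptions. The main results are stated in Section~\ref{s_main}. The approximate solutions are constructed in Section~\ref{s_approx}. Section~\ref{s_guide} deals with the guide and contains the proof of the first theorem. Section~\ref{s_const} treats constant intensities and gives an example.

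\section{Definitions and assumptions}\label{s_def}
There are $N\geq2$ players. The state is $x=(x_1,\ldots,x_N)\in\R^d$, where $x_i\in\R^{d_i}$ and $d_i\geq1$. The dynamics is
$$\dot x_i=b_i(t,x)+u_i,\qquad t\in[0,T],\quad u_i\in U_i\subset\R^{d_i}.$$
Player $i$ maximizes
$$g_i(x(T))+\int_{t_0}^T[\ell_i(t,x,u)+r_i(t,x)]\,dt,\qquad \ell_i(t,x,u)=\sum_{j=1}^N\ell_{ij}(t,x,u_j).$$
The term $r$ is written separately because it varies in Theorem~\ref{th2}. A function is called smooth if it is bounded together with its derivatives of all orders. The following conditions are imposed throughout:
\begin{itemize}
\item[(L1)] the sets $U_i$ are convex and compact;
\item[(L2)] the functions $b_i$, $\ell_{ij}$, $g_i$ are smooth;
\item[(L3)] the matrices $D^2_{u_i}\ell_{ii}$ are uniformly negative definite;
\item[(L4)] $r$ is bounded and H\"older continuous.
\end{itemize}

For an $N\times d$ matrix $P$, let $P_{ij}\in\R^{d_j}$ be the $j$-th block of its $i$-th row, and let $P^\circ\triangleq(P_{11},\ldots,P_{NN})\in\R^d$. Put
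$$G(t,x,P,u)\triangleq P(b(t,x)+u)+\ell(t,x,u)\in\R^N.$$
The maximizer of $G_i$ in $u_i$ is unique and depends only on $(t,x,P_{ii})$, in a Lipschitz way. We denote it by $\hat u_i(t,x,P)$ and set
$$H(t,x,P)\triangleq G(t,x,P,\hat u(t,x,P)),\qquad F[w]\triangleq\partial_tw+H(t,x,Dw)+r.$$
Here $Dw$ is the Jacobian matrix with respect to $x$. The Nash system of the deterministic game is $F[c]=0$, $c(T,\cdot)=g$.

The controls are bounded and $\hat u$ is Lipschitz. So for each $p$ there is a constant $L=L(p)$ such that
\begin{equation}\label{lip}
|H(t,x,P')-H(t,x,P)|\leq L|P'-P|\quad\text{for }|P|\leq p\text{ and all }P'.
\end{equation}

A \emph{modulation} is a H\"older function $\theta:[0,T]\times\R^d\to\R^N$ with $\|\theta\|_\infty\leq1/2$. Given $\eps>0$ and a modulation, consider the game with the dynamics
\begin{equation}\label{sde}
dX_j=(b_j(t,X)+u_j)\,dt+\sqrt{2\eps(1+\theta_j(t,X))}\,dW_j.
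\end{equation}
The $W_j$ are independent standard Brownian motions in $\R^{d_j}$, and the players maximize their expected payoffs. A strategy of player $i$ is a progressively measurable $U_i$-valued functional of the path of $X$. A profile of strategies defines the law of $X$ by the Girsanov transformation of the law of the driftless diffusion. The corresponding Nash system is
\begin{equation}\label{nash}
F[c]+\eps\sum_{j=1}^N(1+\theta_j)\Delta_jc=0,\qquad c(T,\cdot)=g,
\end{equation}
where $\Delta_j$ is the Laplacian in $x_j$.

The function $H$ is locally Lipschitz and grows at most linearly in $P$. By the standard parabolic theory \cite{Friedman}, \cite{LSU}, system (\ref{nash}) has a unique classical solution that is bounded together with $\partial_tc$, $Dc$ and $D^2c$. We denote it by $c^{\eps,\theta}$. The next fact is also standard (cf.~\cite{HLP}).

\begin{Pl}\label{p_unique}
For each initial position $(t_0,x_0)$, game (\ref{sde}) has a unique Nash equilibrium, up to null sets. It is given by $u=\hat u(t,X,Dc^{\eps,\theta}(t,X))$, and its payoff is $c^{\eps,\theta}(t_0,x_0)$.
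\end{Pl}
\begin{proof}
It\^o's formula shows that this profile is an equilibrium with the stated payoff. Let $u$ be any equilibrium, and let $Y$ be its vector of continuation payoffs. By martingale representation,
$$dY=-[G(t,X,P,u)+r]\,dt+P\,dX$$
for a matrix process $P$. If player $i$ switches to $\hat u_i(t,X,P)$, her gain is the expected integral of the resulting increment of $G_i$. This increment is positive wherever $u_i\neq\hat u_i$, and all the laws are equivalent. Hence $u=\hat u(t,X,P)$ almost everywhere. Now apply It\^o's formula to $e^{\lambda t}|Y-c^{\eps,\theta}(t,X)|^2$ under the driftless law. For large $\lambda$, inequality (\ref{lip}) gives $Y=c^{\eps,\theta}(t,X)$ and $P=Dc^{\eps,\theta}(t,X)$.
\end{proof}

Introduce the $N\times d$ matrix
$$\Pi(t,x,P)\triangleq D_uG(t,x,P,\hat u(t,x,P)),\qquad \Pi_{ij}=P_{ij}+D_{u_j}\ell_{ij}(t,x,\hat u_j).$$
The block $\Pi_{ij}$ is the marginal effect of the control of player $j$ on player $i$. If $\hat u_i$ is an interior point of $U_i$, then $\Pi_{ii}=0$.

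\begin{De}\label{def_reg}
A triple $(t,x,P)$ is \emph{regular} if
\begin{enumerate}
\item each $\hat u_i(t,x,P)$ is an interior point of $U_i$;
\item the matrix $\Pi$ has rank $N$;
\item for each $j$ there is an $i$ such that $\Pi_{ij}\neq0$ and $\Pi_{ji}\neq0$.
\end{enumerate}
\end{De}
Regular triples form an open set, on which $\hat u$ and $H$ are of class $C^\infty$. Given condition~1, the other two hold for an open dense set of the off-diagonal blocks of $P$. For two players they just mean that $\Pi_{12}\neq0$ and $\Pi_{21}\neq0$.

\section{Limits of the equilibrium payoffs}\label{s_main}
Let $\K$ be a compact set of regular triples. We assign to it two positive numbers, which do not depend on $g$ and $r$. The first one is $\delta$ from Proposition~\ref{p_approx} below. The second one is
\begin{equation}\label{M}
M\triangleq L^2+2d+3,\qquad\text{where }L=L(p),\quad p\triangleq2+\max_{\K}|P|.
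\end{equation}
Let $B$ be the closed ball with center $x_0$ and radius $R$, and let $0\leq t_0<T$. Put
$$Q\triangleq[t_0,T]\times B,\qquad Q_M\triangleq\{(t,x)\in Q:|x-x_0|+M(T-t)<R\}.$$
Denote by $\mathcal W$ the set of all $w\in C^1(Q;\R^N)$ such that $w(T,\cdot)=g$ on $B$ and $(t,x,Dw(t,x))\in\K$ on $Q$.

\begin{De}
A function $w\in\mathcal W$ is \emph{admissible} if $\max_Q|F[w]|<\delta$.
\end{De}
Finally, let $\Gamma(x)$ be the $N\times N$ matrix with the entries $\Delta_jg_i(x)$.

\begin{Th}\label{th1}
Assume that $r$ is smooth and $\det\Gamma\neq0$ on $B$. Then for every admissible function $w$ there are smooth modulations $\theta^\eps$, $\eps>0$, such that, as $\eps\to0$,
$$\|\theta^\eps\|_\infty\to0\quad\text{and}\quad c^{\eps,\theta^\eps}\to w\ \text{ locally uniformly on }Q_M.$$
\end{Th}

Fix a positive number $\alpha<(1+20d\,2^{d+1})^{-1}$. Let $\mathcal H^\alpha$ be the closure of the smooth functions $[0,T]\times\R^d\to\R^N$ in the norm of $C^\alpha$. This is a Banach space.

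\begin{Th}\label{th2}
Given $\K$ and $Q$, there is a residual set of $r\in\mathcal H^\alpha$ with the following property. For every function $w$ that is admissible for this $r$, there is a sequence $\eps_n\to0$ such that $c^{\eps_n,0}\to w$ locally uniformly on $Q_M$.
\end{Th}

\begin{corollary}\label{c1}
Let $r$ be smooth and $\det\Gamma\neq0$ on $B$. Let $\bar c\in C^1(Q;\R^N)$ solve the deterministic Nash system, and let all triples $(t,x,D\bar c)$ be regular. Then, for some $M$, the conclusion of Theorem~\ref{th1} holds for every $w$ with $w(T,\cdot)=g$ that is close enough to $\bar c$ in $C^1(Q)$.
\end{corollary}

In particular, one can take $w=\bar c+(T-t)y$ with any small $y\in\R^N$. So the limit can be better than $\bar c$ for all players, worse for all of them, or better for any prescribed group. The next statement does not need a classical solution.

\begin{corollary}\label{c2}
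Assume that the triple $(T,x_0,Dg(x_0))$ is regular. Put
$$w_y(t,x)\triangleq g(x)+(T-t)\bigl[H(T,x_0,Dg(x_0))+r(T,x_0)+y\bigr].$$
There is $\delta_0>0$ such that the following holds.
\begin{enumerate}
\item Let $r$ be smooth and $\det\Gamma(x_0)\neq0$. Then, in a neighborhood of $(T,x_0)$, every $w_y$ with $|y|\leq\delta_0$ is the uniform limit of a family $c^{\eps,\theta^\eps}$ with $\|\theta^\eps\|_\infty\to0$.
\item For each $r$ in a residual subset of $\mathcal H^\alpha$ there is a neighborhood of $(T,x_0)$ in which every $w_y$ with $|y|\leq\delta_0$ is a subsequential uniform limit of $c^{\eps,0}$. Thus, at each position of this neighborhood, the limit points of $c^{\eps,0}(t,x)$ cover a ball of radius $\delta_0(T-t)$.
\end{enumerate}
\end{corollary}

Theorems~\ref{th1} and~\ref{th2} are proved in Sections~\ref{s_guide} and~\ref{s_const}. For Corollary~\ref{c1}, let $\K$ be a small compact neighborhood of the set of triples $(t,x,D\bar c)$. For Corollary~\ref{c2}, let $\K$ be a small compact neighborhood of $(T,x_0,Dg(x_0))$, and take $\delta_0=\delta/2$ and $R=T-t_0=1/n$. For each $r$, all the functions $w_y$ are admissible when $n$ is large. In the second statement one intersects the residual sets over $n$.

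\begin{Remark}
Neither regularity nor the condition on $\Gamma$ can simply be dropped from Theorem~\ref{th1}. In a two-player zero-sum game one has $c_2=-c_1$, so $\Pi$ has rank less than two, and the limit is unique by \cite{Av16}. If $g$ is constant and the other data do not depend on $x$, then $c^{\eps,\theta}$ does not depend on the noise at all.
\end{Remark}

\section{Approximate solutions of the deterministic system}\label{s_approx}
Choose $\rho_0\in(0,1]$ such that the compact set
$$\K'\triangleq\{(t,x,P+X):(t,x,P)\in\K,\ |X|\leq\rho_0\}$$
consists of regular triples. In this section the constants $C$ and those in $O(\cdot)$ depend only on $\K'$, $b$, $\ell$ and the sets $U_i$.

At a regular triple put $f\triangleq b+\hat u$. Let $\Upsilon$ be the block diagonal $d\times d$ matrix with the blocks $(-D^2_{u_j}\ell_{jj}(t,x,\hat u_j))^{-1}$. It is positive definite. For a small matrix $X$ put $\bar u\triangleq\hat u(t,x,P+X)-\hat u(t,x,P)$. The implicit function theorem and the identity $G(t,x,P+X,u)=G(t,x,P,u)+X(b+u)$ give, uniformly on $\K'$,
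\begin{equation}\label{expand}
\begin{split}
\bar u&=\Upsilon X^\circ+O(|X^\circ|^2),\\
H(t,x,P+X)&=H(t,x,P)+Xf+(\Pi+X)\bar u+O(|X^\circ|^2).
\end{split}
\end{equation}
The remainders involve only the diagonal blocks of $X$. This allows us to use perturbations whose other blocks are much larger.

Let $x^a$, $a=1,\ldots,d$, be the scalar coordinates of $x$, and let $e^a$ be the corresponding unit vectors. The unit vectors of $\R^N$ are denoted by $\mathbf e_j$. Put
$$\pi_a\triangleq\Pi\Upsilon e^a\in\R^N,\qquad\beta_a\triangleq\langle e^a,\Upsilon e^a\rangle>0.$$
The vectors $\pi_a$ span $\R^N$. If $x^a$ belongs to player $j$, then the $j$-th component of $\pi_a$ is zero.

Fix a smooth function $\chi\geq0$ with support in $(-1,1)^{1+d}$ such that the squares of its integer translates sum to one. The \emph{grid of mesh} $l$ consists of the functions
$$\chi_\kappa(t,x)\triangleq\chi\bigl((t,x)/l-\kappa\bigr),\qquad\kappa\in\mathbb Z^{1+d}.$$
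Their supports are called \emph{cells}. The parity of $\kappa$ splits the cells into $2^{d+1}$ classes, and the cells of one class are disjoint. Each cell meets at most $3^{d+1}$ cells.

\begin{Lm}\label{l_stage}
There are $h_*>0$ and $C$ with the following property. Let $0<h\leq h_*$, and let $r$ and $w$ be smooth. Assume that on $Q$
$$(t,x,Dw+X)\in\K'\ \text{ for }|X|\leq Ch,\qquad|F[w]|\leq h^4,\qquad F[w](T,\cdot)=0.$$
Let $S\geq\max\{1,\|w\|_{C^2(Q)},\|r\|_{C^1(Q)}\}$. Then there is a smooth function $w'$ that equals $w$ near $t=T$ and satisfies on $Q$
$$|w'-w|\leq h/S,\qquad|Dw'-Dw|\leq Ch,\qquad|F[w']|\leq Ch^5,$$
$$\|w'\|_{C^2(Q)}\leq h^{-10m}S,\qquad\text{where }m\triangleq d\,2^{d+1}.$$
\end{Lm}
\begin{proof}
Take the grid of mesh $h^5/S$. The functions $f$, $\pi_a$, $\beta_a$, evaluated along $w$, and the function $F[w]$ oscillate by $O(h^5)$ on the part of each cell that lies in $Q$. Discard the cells that do not meet $Q$ and those that meet $\{t=T\}$. On the latter, $F[w]=O(h^5)$.

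In each remaining cell pick a point $z_\kappa\in Q$. Since the vectors $\pi_a$ span $\R^N$ and $\K'$ is compact, there are numbers $\omega_{\kappa a}=O(h^2)$ such that
\begin{equation}\label{decomp}
F[w](z_\kappa)=\frac{h^2}{2}\sum_{a=1}^d\omega_{\kappa a}\beta_a(z_\kappa)\pi_a(z_\kappa).
\end{equation}
Put $v_{\kappa a}\triangleq f^a(z_\kappa)-\omega_{\kappa a}$.

We make $m$ successive steps, one for each class of cells and each $a$. Every step will change the Jacobian matrix by $O(h)$ and the field $f$ by $O(h^3)$. Therefore, along the current function, on the cell $\kappa$ we always have
\begin{equation}\label{frozen}
f^a-v_{\kappa a}=\omega_{\kappa a}+O(h^3),\qquad\beta_a\pi_a=\beta_a(z_\kappa)\pi_a(z_\kappa)+O(h).
\end{equation}

Consider one step. Let $\tilde w$ be the current function, let $S'\geq S$ bound its $C^2$ norm, and let $x^a$ belong to player $j$. Along $\tilde w$, the functions $\pi_a$, $\beta_a$, $f^a$ are Lipschitz with the constant $CS'$. Extend them outside $Q$ by the nearest point projection and mollify them at the scale $l\triangleq h^5/S'$. This changes them by $O(h^5)$. Denote the results by $\pi$, $\beta$, $\tilde f$. The $j$-th component of $\pi$ is still zero. On each cell $\kappa$ of the class put
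$$k\triangleq h^{-5}/l,\qquad\varphi\triangleq k(x^a-v_{\kappa a}t),\qquad\omega\triangleq\tilde f-v_{\kappa a}=O(h^2),$$
$$\psi\triangleq\frac{h\chi_\kappa}{k}\Bigl[\pi\sin\varphi-\omega\Bigl(\sin\varphi-\frac{\beta h\chi_\kappa}{4}\sin2\varphi\Bigr)\mathbf e_j\Bigr].$$
The new function is $\tilde w+\psi$.

The derivatives of order $n$ of $\chi_\kappa$, $\pi$, $\beta$, $\omega$ are $O(l^{-n})$, and $kl=h^{-5}$. Set
$$\zeta\triangleq-\omega h\chi_\kappa\Bigl(\cos\varphi-\frac{\beta h\chi_\kappa}{2}\cos2\varphi\Bigr)=O(h^3),\qquad\nu\triangleq h\chi_\kappa\pi\cos\varphi+\zeta\mathbf e_j.$$
Then
$$D\psi=\nu(e^a)^\top+O(h^5),\qquad\partial_t\psi+D\psi\,f=\omega\nu+O(h^5).$$
In particular, $D\psi=O(h)$ and $(D\psi)^\circ=\zeta e^a+O(h^5)$. So $f$ changes by $O(h^3)$, as claimed. By (\ref{expand}) and the estimate $\omega\zeta=O(h^5)$,
\begin{align*}
F[\tilde w+\psi]-F[\tilde w]&=\bigl[\omega h\chi_\kappa\cos\varphi+(1+\beta h\chi_\kappa\cos\varphi)\zeta\bigr]\pi+O(h^5)\\
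&=\omega\beta h^2\chi_\kappa^2\Bigl[\frac12\cos2\varphi-\cos^2\varphi\Bigr]\pi+O(h^5)\\
&=-\frac{h^2}{2}\chi_\kappa^2\,\omega\beta\pi+O(h^5).
\end{align*}
Sum these equalities over the steps and use (\ref{decomp}) and (\ref{frozen}). The result is
$$F[w']=F[w]-\sum_\kappa\chi_\kappa^2F[w](z_\kappa)+O(h^5)=O(h^5),$$
where the sum is over the retained cells.

Finally, $|\psi|\leq Ch^{11}/S'$ and $\|\psi\|_{C^2}\leq Chk=Ch^{-9}S'$. For small $h$, each step thus multiplies the bound on the $C^2$ norm by at most $h^{-10}$. The retained cells are compact, finitely many, and disjoint from $\{t=T\}$, so $w'=w$ near $t=T$.
\end{proof}

\begin{Pl}\label{p_approx}
There is $\delta>0$, independent of $g$, $r$ and $Q$, with the following property. Let $r$ be smooth, $w\in\mathcal W$, $\max_Q|F[w]|<\delta$ and $\gamma>0$. Then there is a smooth function $\tilde c$ on $Q$ such that $\tilde c(T,\cdot)=g$, $(t,x,D\tilde c)\in\K'$,
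$$|\tilde c-w|\leq\gamma,\qquad\|F[\tilde c]\|_{C^\alpha(Q)}\leq\gamma^2,$$
and $F[\tilde c]/(T-t)^2$ is bounded.
\end{Pl}
\begin{proof}
Put $h_{n+1}\triangleq h_n^{9/8}$. With the constants of Lemma~\ref{l_stage}, choose $h_0\leq\min\{h_*,1/2\}$ so that $Ch_0^{1/2}\leq1$ and $C\sum_nh_n\leq\rho_0/2$. Set $\delta\triangleq h_0^4/4$.

Approximate $w$ in $C^1(Q)$ by a smooth function, and restore the terminal condition by adding a function of $x$. We keep the notation $w$. Next we correct $w$ near the terminal time. Write $\tau=T-t$ and put $w^0\triangleq g+\tau g^1+\tau^2g^2$, where
$$g^1\triangleq H(T,x,Dg)+r(T,x),$$
$$g^2\triangleq\frac12\frac{d}{d\tau}\Big|_{\tau=0}\bigl[H(T-\tau,x,Dg+\tau Dg^1)+r(T-\tau,x)\bigr].$$
Then $F[w^0]$ and $w^0-w-\tau F[w](T,\cdot)$ are of order $\tau^2$.

Take a smooth function $\vartheta$ with values in $[0,1]$ such that $\vartheta=1$ near zero, $\vartheta=0$ on $[1,\infty)$ and $|\vartheta'|\leq2$. Put
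$$w_0\triangleq w+\vartheta(\tau/\tau_0)(w^0-w).$$
As $\tau_0\to0$, we have $w_0\to w$ and $Dw_0\to Dw$ uniformly, and $|F[w_0]|\leq3\delta+o(1)$. So we may assume that $|F[w_0]|\leq h_0^4$, that $w_0$ is within $\gamma/2$ of the original function, and that $Dw_0$ is within $\rho_0/2$ of its Jacobian matrix.

Apply Lemma~\ref{l_stage} successively with $h=h_n$ and $S=S_n$, where $S_0$ is large and $S_{n+1}=h_n^{-10m}S_n$. This is possible since $Ch_n^5\leq h_{n+1}^4$. We obtain functions $w_n$ that equal $w^0$ near $t=T$, have their triples in $\K'$, and are within $\gamma/2$ of $w_0$.

Since $h_0\cdots h_{n-1}\geq h_n^8$, we have $S_n\leq S_0h_n^{-80m}$. The function $F[w_n]$ is bounded by $h_n^4$ and is Lipschitz with the constant $CS_n$. Hence
$$\|F[w_n]\|_{C^\alpha(Q)}\leq CS_0^\alpha h_n^{4(1-\alpha)-80m\alpha}.$$
The exponent is positive by the choice of $\alpha$. Take $\tilde c=w_n$ with large $n$.
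\end{proof}

\section{Properties of the guide}\label{s_guide}
We first compare the solution of (\ref{nash}) with an arbitrary function. Put
$$\mathcal P\triangleq\eps\partial_t+\eps^2\sum_{j=1}^N(1+\theta_j)\Delta_j.$$

\begin{Lm}\label{l_comp}
Let $\hat c$ be a $C^{1,2}$ function with $|D\hat c|\leq p$, where $p$ is any number, and let $L=L(p)$. Then $e\triangleq c^{\eps,\theta}-\hat c$ satisfies
\begin{equation}\label{energy}
\mathcal P|e|^2\geq-L^2|e|^2-2\eps\Bigl\langle e,\,F[\hat c]+\eps\sum_j(1+\theta_j)\Delta_j\hat c\Bigr\rangle.
\end{equation}
Moreover, for fixed $\eps$, the solution $c^{\eps,\theta}$ depends continuously on $(\theta,r)$ in the uniform norms.
\end{Lm}
\begin{proof}
Since $1+\theta_j\geq1/2$, we have $\mathcal P|e|^2\geq2\langle e,\mathcal Pe\rangle+\eps^2|De|^2$. By (\ref{lip}), the difference of the Hamiltonians contributes at least $-2L\eps|e||De|$. This is not less than $-L^2|e|^2-\eps^2|De|^2$, which gives (\ref{energy}).

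For the second statement, let $\hat c$ be the solution for a fixed pair $(\theta',r')$. The second factor in the scalar product is then bounded by a multiple of $\|\theta-\theta'\|_\infty+\|r-r'\|_\infty$. It remains to apply the maximum principle.
\end{proof}

From now on $p$ and $L$ are those of (\ref{M}), and $C_0\triangleq L^2+1$. Put
$$E(t,x)\triangleq\exp\frac{\sqrt{\eps^2+|x-x_0|^2}-R+M(T-t)}{\eps}.$$
For every modulation,
\begin{equation}\label{barrier}
\mathcal PE\leq\Bigl(\frac32(d+1)-M\Bigr)E\leq-C_0E.
\end{equation}
We have $E\geq1$ on the lateral boundary of $Q$. On compact subsets of $Q_M$ the function $E$ is exponentially small as $\eps\to0$.

Inequality (\ref{energy}) allows an error to grow like $\exp(L^2(T-t)/\eps)$. To prevent this we use special solutions of the linearized system. For a regular triple $z$, consider the operator with constant coefficients
$$\mathcal L_z\psi\triangleq\partial_t\psi+D\psi\,f+\Pi\Upsilon(D\psi)^\circ+\Delta\psi.$$
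For $\xi=(\xi_1,\ldots,\xi_N)\in\R^d$ put $q(\xi)\triangleq(|\xi_1|^2,\ldots,|\xi_N|^2)$.

\begin{De}
A \emph{wave} at $z$ is a collection $(\omega,\xi,\mu)\in\R\times\R^d\times\mathbb C^N$ such that $|\mu|=1$ and $\mathcal L_z(\mu e^{\ii(\omega t+\langle\xi,x\rangle)})=0$. A \emph{$\varrho$-frame} at $z$ consists of $N$ waves $(\omega^l,\xi^l,\mu^l)$ with $|\omega^l|,|\xi^l|\leq1/\varrho$ and
\begin{equation}\label{frame}
|\det(\mu^1,\ldots,\mu^N)|\geq\varrho,\qquad|\det(q(\xi^1),\ldots,q(\xi^N))|\geq\varrho.
\end{equation}
A finite family of waves is \emph{$\varrho$-nonresonant} if $|\sum_ln_l\xi^l|\geq\varrho$ for all integers $n_l$ with $0<\sum_l|n_l|\leq2N$.
\end{De}

\begin{Lm}\label{l_waves}
There is $\varrho>0$ with the following property. Let triples $z_\kappa\in\K'$ be assigned to finitely many cells of any grid. Then one can choose $\varrho$-frames at the $z_\kappa$ so that the frames of any cells with a common point together form a $\varrho$-nonresonant family.
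\end{Lm}
\begin{proof}
Fix a regular triple $z$. Let $J(\xi)$ be the $N\times N$ matrix defined by
$$J(\xi)\mu\triangleq\Pi\Upsilon(\mu_1\xi_1,\ldots,\mu_N\xi_N).$$
Its diagonal is zero, and its $j$-th column is a linear function of $\xi_j$. A wave is characterized by the equation
$$\bigl[\ii(\omega+\langle\xi,f\rangle)+\ii J(\xi)-|\xi|^2\bigr]\mu=0.$$
Suppose that $J(\xi)\mu=\lambda\mu$ with $\lambda\notin\R$. Multiply $\xi$ by the nonzero number $-\operatorname{Im}\lambda/|\xi|^2$. The new eigenvalue has the imaginary part $-|\xi|^2$, so we get a wave for a suitable real $\omega$. If $\lambda$ is simple, this wave depends continuously on $z$ and on the original vector $\xi$.

We claim that the eigenvectors of simple nonreal eigenvalues, taken over all $\xi$, span $\mathbb C^N$. Given $j$, take $i$ from condition~3 of Definition~\ref{def_reg}. Let $\xi_j$ be any vector with $J_{ij}\neq0$. Choose $\xi_i$ so that $J_{ij}J_{ji}<0$, and set the other blocks of $\xi$ to zero. Then $J(\xi)$ has rank two, and its nonzero eigenvalues are $\pm\ii|J_{ij}J_{ji}|^{1/2}$. The two eigenvectors span its range, which contains the $j$-th column. As $j$ and $\xi_j$ vary, these columns span the range of $\Pi$. This proves the claim.

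Choose $N$ independent eigenvectors of this kind. A small perturbation of the corresponding vectors $\xi^l$ makes the second determinant in (\ref{frame}) nonzero, and the rescaling preserves this property. So a frame exists at $z$.

Let $n_0$ be an integer, to be specified in terms of $N$ and $d$. By varying the directions slightly, we find for each $l$ a list of $n_0+1$ waves with distinct vectors $\xi$, such that any choice of one wave from each list gives nonzero determinants. These lists persist for triples near $z$. By the compactness of $\K'$, there is $\varrho>0$ such that every $z\in\K'$ has lists for which all choices are $\varrho$-frames and the vectors $\xi$ in one list are more than $2\varrho$ apart.

Now choose the waves one at a time. When choosing a wave for a cell, consider the earlier waves of the cells that meet it, including the cell itself. There are at most $N3^{d+1}$ of them. Form all points $-n^{-1}\sum_ln_l\xi^l$ with integers $n\neq0$, $n_l$ such that $|n|+\sum_l|n_l|\leq2N$. Let $n_0$ be a bound on the number of these points. Some vector of the list is at distance at least $\varrho$ from all of them, and we choose it. The required inequality for an integer combination follows by considering the last chosen wave that occurs in it.
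\end{proof}

In the rest of this section the assumptions of Theorem~\ref{th1} are in force. Let $\mathcal Z$ be the family of the matrix functions of $(s,y)\in\R\times\R^d$ of the form
\begin{equation}\label{Zstar}
Z_*(s,y)=(1-\rho)\Gamma(x)+\rho\sum_l\operatorname{Re}\bigl(\zeta_l\mu^le^{\ii(\omega^ls+\langle\xi^l,y\rangle)}\bigr)q(\xi^l)^\top.
\end{equation}
Here $\rho\in[0,1]$ and $x\in B$. The sum runs over a $\varrho$-nonresonant union of at most $2^{d+1}$ $\varrho$-frames at triples of $\K'$. The numbers $\zeta_l\in\mathbb C$ satisfy $|\zeta_l|\leq1$, and $|\zeta_l|\geq2^{-d-1}$ on at least one of the frames. The parameters range over a compact set, and the functions of $\mathcal Z$ are uniformly bounded and uniformly Lipschitz.

Denote by $\sigma(Z)$ the least singular value of a matrix $Z$.

\begin{Lm}\label{l_damp}
Let $W$ be a standard Brownian motion in $\R^d$. There is $K>0$ such that for all $Z_*\in\mathcal Z$
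$$\E\exp\Bigl(-2K\int_0^1\sigma\bigl(Z_*(s,\sqrt2\,W_s)\bigr)^2ds\Bigr)\leq\frac14e^{-C_0}.$$
\end{Lm}
\begin{proof}
For fixed $s$, the function $\det Z_*(s,\cdot)$ is a trigonometric polynomial. We show that it is not identically zero. If $\rho=0$, it equals $\det\Gamma(x)\neq0$.

Let $\rho>0$. The determinant is a polynomial of degree at most $N$ in the exponentials $e^{\pm\ii\langle\xi^l,y\rangle}$. By nonresonance, different integer vectors $(n_l)$ with $\sum_l|n_l|\leq N$ give different frequencies $\sum_ln_l\xi^l$. Number the waves of the distinguished frame by $1,\ldots,N$. The frequency $\xi^1+\ldots+\xi^N$ arises only from the product of these $N$ exponentials. The modulus of its coefficient is
$$(\rho/2)^N|\zeta_1\cdots\zeta_N|\,|\det(\mu^1,\ldots,\mu^N)|\,|\det(q(\xi^1),\ldots,q(\xi^N))|>0.$$

Thus the zero set of $\det Z_*(s,\cdot)$ has measure zero, and the integral in the statement is positive almost surely. The expectation is continuous in the parameters of $Z_*$ and decreases to zero as $K\to\infty$. By Dini's theorem the convergence is uniform.
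\end{proof}

We now construct the guide, that is, the function which the equilibrium payoff will follow.

\begin{Lm}\label{l_guide}
Let $w$ be admissible. There is a constant $C_1$ with the following property. For every small $\gamma>0$ and all $\eps<\eps_0(\gamma)$ there are a smooth function $\hat c$ on $Q$ and a smooth nonincreasing function $\Lambda:[t_0,T]\to[\eps,1]$ such that
\begin{enumerate}
\item $\hat c(T,\cdot)=g$, $|\hat c-w|\leq2\gamma$ and $|D\hat c|\leq p$;
\item $|F[\hat c]+\eps\Delta\hat c|\leq C_1\gamma\Lambda$;
\item the matrix $Z$ with the entries $\eps\Lambda^{-1}\Delta_j\hat c_i$ satisfies $|Z|\leq C_1$;
\item for each $(t_*,x_*)\in Q$ there is $Z_*\in\mathcal Z$ such that
$$|Z(t_*+\eps s,x_*+\eps y)-Z_*(s,y)|\leq C_1\gamma(1+|y|)$$
whenever $s\in[0,1]$ and $(t_*+\eps s,x_*+\eps y)\in Q$.
\end{enumerate}
\end{Lm}
\begin{proof}
Take $\tilde c$ from Proposition~\ref{p_approx}. Choose a grid so fine that the triple $z(t,x)\triangleq(t,x,D\tilde c)$ oscillates by at most $\gamma$ on each cell. For each cell that meets $Q$, let $z_\kappa$ be one of the values of $z$ on it. Take the frames $(\omega^{\kappa l},\xi^{\kappa l},\mu^{\kappa l})_{l=1}^N$ from Lemma~\ref{l_waves}. None of these objects depends on $\eps$. Put
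$$\psi\triangleq\sum_\kappa\chi_\kappa\sum_{l=1}^N\operatorname{Re}\bigl(\mu^{\kappa l}e^{\ii(\omega^{\kappa l}t+\langle\xi^{\kappa l},x\rangle)/\eps}\bigr),$$
$$A(t)\triangleq\gamma\tanh\Bigl(\frac\eps\gamma\bigl(e^{\gamma(T-t)/\eps}-1\bigr)\Bigr),\qquad\Lambda\triangleq\eps+A,$$
$$\hat c\triangleq\tilde c+\eps(T-t)\Delta g+\eps A\psi.$$
In this proof the constants in $O(\cdot)$ do not depend on $\gamma$ or $\eps$. The symbol $o(\cdot)$ refers to $\eps\to0$ with $\gamma$ fixed, uniformly on $Q$.

We have $A(T)=0$ and $0\leq A\leq\gamma$. Since $a\cosh^{-2}a\leq\tanh a$ for $a\geq0$,
\begin{equation}\label{Adot}
0\leq-\eps\dot A\leq\gamma\Lambda.
\end{equation}
If $T-t\geq\eps^{2/3}$ and $\eps$ is small, then $\Lambda\geq\gamma/2$. If $T-t\leq\eps^{2/3}$, then $(T-t)^2\leq\eps^{1/3}\Lambda$. These two cases and Proposition~\ref{p_approx} give
\begin{equation}\label{layer}
\eps(T-t)=o(\Lambda),\qquad|F[\tilde c]|\leq2\gamma\Lambda.
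\end{equation}

At most $N2^{d+1}$ waves are present at each point. So $\psi$ and $\eps D\psi$ are $O(1)$ for small $\eps$, and statement~1 follows.

Expand $H$ at $D\tilde c$ by (\ref{expand}). Using (\ref{layer}), we get
\begin{multline*}
F[\hat c]+\eps\Delta\hat c=F[\tilde c]+\eps(\Delta\tilde c-\Delta g)+\eps\dot A\psi+O(A^2)+o(\Lambda)\\
+A\bigl[\eps\partial_t\psi+\eps D\psi\,f+\eps\Pi\Upsilon(D\psi)^\circ+\eps^2\Delta\psi\bigr],
\end{multline*}
where $f$, $\Pi$, $\Upsilon$ are evaluated at $z(t,x)$. The second term on the right is $o(\Lambda)$, because $\tilde c(T,\cdot)=g$. In the square bracket, the terms containing derivatives of $\chi_\kappa$ are $o(1)$. The remaining terms of the cell $\kappa$ would cancel if the coefficients were evaluated at $z_\kappa$. So the bracket is $O(\gamma)$. Together with (\ref{Adot}) and (\ref{layer}), this proves statement~2.

In the same way, with $\rho(t)\triangleq A/\Lambda$,
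$$Z=(1-\rho)\Gamma(x)-\rho\sum_{\kappa,l}\chi_\kappa\operatorname{Re}\bigl(\mu^{\kappa l}e^{\ii(\omega^{\kappa l}t+\langle\xi^{\kappa l},x\rangle)/\eps}\bigr)q(\xi^{\kappa l})^\top+o(1).$$
This gives statement~3. Freeze $\rho$, $\Gamma$ and the $\chi_\kappa$ at $(t_*,x_*)$. Since $\sum_\kappa\chi_\kappa^2=1$, we obtain a function of the form (\ref{Zstar}). By (\ref{Adot}), $\rho$ changes by at most $\gamma$ in time $\eps$. The functions $\Gamma$ and $\chi_\kappa$ change by $o(1)(1+|y|)$. This proves statement~4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Take $K$ from Lemma~\ref{l_damp}. Fix a small $\eta>0$ and put $v_0\triangleq\eta/(KC_1)$. Choose $\gamma\leq\eta$ such that
\begin{equation}\label{gamma}
2e^{C_0}C_1^2\gamma^2<v_0^2.
\end{equation}
For small $\eps$, take $\hat c$, $\Lambda$ and $Z$ from Lemma~\ref{l_guide}.

\emph{Step 1. The feedback.} We look for a modulation that satisfies on $Q$
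\begin{equation}\label{feedback}
\theta=-\frac{KZ^\top v}{\max\{1,|v|/v_0\}},\qquad v\triangleq\frac{c-\hat c}{\eps\Lambda},
\end{equation}
with $c=c^{\eps,\theta}$. Outside $Q$ it is extended by the nearest point projection. For any H\"older function $c$ on $Q$, this rule defines a modulation $\theta[c]$ with $\|\theta[c]\|_\infty\leq\eta$.

Each component of $c^{\eps,\theta}-g$ vanishes at $t=T$ and solves a scalar linear parabolic equation with the drift $b+\hat u$. The ellipticity constants and the bounds on the drift and the right-hand side do not depend on $\theta$. Extend this function by zero to $t>T$. The Krylov--Safonov theorem \cite{KrS} bounds an interior H\"older norm of a solution in terms of these quantities and its supremum. So the restrictions of all $c^{\eps,\theta}$ to $Q$ lie in one ball of a H\"older space. This ball is convex and compact in $C(Q)$. By Lemma~\ref{l_comp}, the map $c\mapsto c^{\eps,\theta[c]}|_Q$ is continuous on it. Schauder's theorem gives a fixed point, which we use below.

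\emph{Step 2. A differential inequality.} Put $V\triangleq2K\sigma(Z)^2$. By (\ref{feedback}),
$$-2\langle v,Z\theta\rangle\geq V\min\{|v|^2,v_0^2\}.$$
Note that $\eps\sum_j\theta_j\Delta_j\hat c=\Lambda Z\theta$ and that $\Lambda$ is nonincreasing. So (\ref{energy}) and statement~2 of Lemma~\ref{l_guide} give
\begin{align*}
\mathcal P|v|^2&\geq-L^2|v|^2-2C_1\gamma|v|-2\langle v,Z\theta\rangle\\
&\geq-C_0|v|^2-C_1^2\gamma^2+V\min\{|v|^2,v_0^2\}.
\end{align*}
Set $\Phi\triangleq|v|^2-\eps^{-5}E$. By (\ref{barrier}),
\begin{equation}\label{Phi}
\mathcal P\Phi+(C_0-V)\Phi\geq-C_1^2\gamma^2\quad\text{wherever }\Phi\leq v_0^2.
\end{equation}
The payoffs are bounded uniformly in $\eps$ and $\theta$, so $|v|^2=O(\eps^{-4})$. Hence, for small $\eps$, we have $\Phi\leq0$ on the lateral boundary of $Q$. The same holds at $t=T$, where $v=0$.

\emph{Step 3. Damping along the diffusion.} Let $X$ solve (\ref{sde}) without the drift, starting from $(t_*,x_*)\in Q$. Let $\tau$ be the minimum of $T$ and the time at which $X$ reaches $\partial B$. For $t\leq\tau$ put
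$$I_t\triangleq\exp\Bigl(\frac1\eps\int_{t_*}^t\bigl(C_0-V(t',X_{t'})\bigr)dt'\Bigr).$$
We claim that
\begin{equation}\label{half}
\E\bigl[I_{t_*+\eps};\ \tau>t_*+\eps\bigr]\leq1/2.
\end{equation}
We may assume that $t_*+\eps<T$. The blocks of the process $Y_s\triangleq(X_{t_*+\eps s}-x_*)/\eps$ satisfy $dY_j=\sqrt{2(1+\theta_j)}\,d\tilde W_j$ with a standard Brownian motion $\tilde W$. Therefore $\E|Y_s-\sqrt2\,\tilde W_s|\leq C\eta$ for $s\leq1$. Take $Z_*$ from statement~4 of Lemma~\ref{l_guide}. The function $\sigma^2$ is Lipschitz on bounded sets, so on the event $\{\tau>t_*+\eps\}$
$$\bigl|V(t_*+\eps s,X_{t_*+\eps s})-2K\sigma(Z_*(s,\sqrt2\,\tilde W_s))^2\bigr|\leq CK\bigl[\gamma(1+|Y_s|)+|Y_s-\sqrt2\,\tilde W_s|\bigr].$$
By Lemma~\ref{l_damp}, the left-hand side of (\ref{half}) is at most $1/4+Ce^{C_0}K\eta$. The constants $C$, $C_0$ and $K$ do not depend on $\eta$, $\gamma$ or $\eps$. So (\ref{half}) holds if $\eta$ is small enough.

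By the Markov property, $\E[I_{t_*+n\eps};\ \tau>t_*+n\eps]\leq2^{-n}$. Since $V\geq0$, it follows that
\begin{equation}\label{green}
\frac1\eps\,\E\int_{t_*}^\tau I_t\,dt\leq2e^{C_0}.
\end{equation}

\emph{Step 4. Conclusion.} Suppose that $\Phi$ takes the value $v_0^2$ in $Q$. Let $(t_*,x_*)$ be such a point with the largest $t_*$. Then (\ref{Phi}) holds for all $t\geq t_*$. Apply It\^o's formula to $I_t\Phi(t,X_t)$. Since $\Phi(\tau,X_\tau)\leq0$, inequality (\ref{green}) yields
$$v_0^2=\Phi(t_*,x_*)\leq2e^{C_0}C_1^2\gamma^2.$$
This contradicts (\ref{gamma}). Thus $\Phi<v_0^2$ on $Q$, and
$$|c^{\eps,\theta}-w|\leq2\eta+\eps\bigl(v_0+\eps^{-5/2}\sqrt E\bigr).$$
On a given compact subset of $Q_M$ the right-hand side is less than $3\eta$ for all small $\eps$. By Lemma~\ref{l_comp}, we can replace $\theta$ by a mollification and keep the bounds $\|\theta\|_\infty\leq\eta$ and $|c^{\eps,\theta}-w|<3\eta$ on this subset. It remains to let $\eta$ tend to zero, and the compact subset exhaust $Q_M$, slowly enough as $\eps\to0$.
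\end{proof}

\section{Noise of constant intensity}\label{s_const}
In this section $\theta=0$. Suppose that a smooth function $\hat c$ solves (\ref{nash}) in $Q$ and $|D\hat c|\leq p$. Then (\ref{energy}), (\ref{barrier}) and the maximum principle give
\begin{equation}\label{local}
|c^{\eps,0}-\hat c|^2\leq E\cdot\max_Q|c^{\eps,0}-\hat c|^2\quad\text{on }Q.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $\{w_k\}$ be a countable subset of $\mathcal W$ that is dense in the $C^1$ norm. Let $O_k$ be the set of $r\in\mathcal H^\alpha$ for which $w_k$ is admissible. It is open. Let $O_{k,n}$ be the set of $r$ for which there is $\eps<1/n$ such that
$$|c^{\eps,0}-w_k|<1/n\quad\text{on }\{(t,x)\in Q:|x-x_0|+M(T-t)\leq R-1/n\}.$$
This set is open by Lemma~\ref{l_comp}.

We show that $O_k$ lies in the closure of $O_{k,n}$. It suffices to consider a smooth $r\in O_k$. For a small $\gamma<1/(2n)$, apply Proposition~\ref{p_approx} to $w_k$. Extend the function $F[\tilde c]+\eps\Delta\tilde c$ from $Q$ by the nearest point projection, and subtract it from $r$. The result $r'$ is bounded and Lipschitz, so it belongs to $\mathcal H^\alpha$. For small $\eps$ we have $\|r'-r\|_{C^\alpha}\leq2\gamma^2$. The function $\tilde c$ solves (\ref{nash}) in $Q$ with $r'$ in place of $r$. The maximum in (\ref{local}) is bounded uniformly in $\eps$. Hence $r'\in O_{k,n}$ for all small $\eps$.

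Consequently, the sets $O_k\setminus O_{k,n}$ are nowhere dense. Let $r$ lie outside their union, and let $w$ be admissible for $r$. All the $w_k$ close enough to $w$ are admissible too. For these $k$ we have $r\in O_{k,n}$ for every $n$. A diagonal choice gives the required sequence $\eps_n$.
\end{proof}

We illustrate the results by a game of the prisoner's dilemma type with an arbitrary horizon $T$. Let $N=2$, $d_1=d_2=1$, $U_i=[-2,2]$, $b=0$, $t_0=0$, $x_0=0$, and
$$\ell_1=u_2-\frac{u_1^2}{2},\qquad\ell_2=u_1-\frac{u_2^2}{2},\qquad g_i(x)=-\frac{x_i^2}{2R}\ \text{ on }B.$$
For $r=0$ the deterministic Nash system has in $Q$ the solution
$$\bar c_i(t,x)=-\frac{x_i^2/2+(T-t)x_j}{R+T-t},\qquad j\neq i.$$
Along it $|\hat u_i|\leq1$ and $\Pi_{12}=\Pi_{21}=R/(R+T-t)$, so all its triples are regular. Moreover, $\Gamma=-I/R$. Let $\K$ be the set of these triples. Since $|D\bar c|\leq2$, the number $M$ is bounded by an absolute constant. Thus, for large $R$, the cone $Q_M$ contains the position $(0,0)$.

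The functions $\bar c_i-\eps\log(1+(T-t)/R)$ solve (\ref{nash}) in $Q$ with $\theta=0$ and $r=0$. By (\ref{local}), $c^{\eps,0}\to\bar c$ in $Q_M$. So the modulations in Theorem~\ref{th1} and the genericity in Theorem~\ref{th2} cannot be omitted. In this example the constant intensity selects the classical equilibrium, whose payoff at $(0,0)$ is zero. By Theorem~\ref{th1}, however, suitable intensities $\eps(1+o(1))$ select at this position any payoff in the open disc of radius $\delta T$ around zero. By Theorem~\ref{th2}, for a generic $r\in\mathcal H^\alpha$ with $\|r\|_\infty<\delta/2$, the limit points of $c^{\eps,0}(0,0)$ cover the disc of radius $\delta T/2$.

\end{document}
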